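# Near-Optimal Black-Box Activation Reuse for Slowly Drifting Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Activations in diffusion language models (dLLMs) often change little between decoding steps. DARE (Frumkin et al., 2026) reuses them, with an error bound that grows with the drift, the age of the cache and the number of steps. We determine, up to logarithmic factors, how much recomputation slow drift can save when the error must be negligible.

We consider constant-depth Lipschitz transformers on $n$ positions that decode one token per step in a fixed order. We assume that hidden states move by at most $\sqrt\tau$ per step, except at a constant number of known positions. For $n^{-2}\le\tau\le1$ and any constant $c\ge3$, the worst-case fraction of hidden states that a black-box decoder must recompute to reach total variation error $n^{-c}$ is
$$\tilde\Theta\big(\sqrt\tau+(\tau/n)^{5/18}\big).$$
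The upper bound uses a multilevel cache and lazy verification. The lower bound allows randomization, adaptivity and speculation. At $\tau=n^{-2}$ the optimum is $\tilde\Theta(n^{7/6})$ recomputations. At the same drift, decoders that sample from copied activations need $\Omega(n^{3/2})$ even for constant error, and decoders with exactly zero error need $\tilde\Omega(n^{5/4})$.

## 1 Introduction

A dLLM uses bi-directional attention, so each decoded token can change every hidden state. Generating $n$ tokens one at a time therefore takes about $n^2$ token-level computations per layer. DARE (Frumkin et al., 2026) skips part of this work by copying a token's old keys and values, or its old attention output, when the cosine drift of its query is at most $\tau$. For a one-layer model run for $T$ steps, its authors state the error bound
$$O\Big(\sqrt\tau\sum_{t=1}^T G^{T-t}\,\mathbb E\|\Delta^{t-1}\|_2\Big),$$
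where $G$ is a Lipschitz constant and $\Delta$ lists the ages of the cached entries.

This bound gives up accuracy for every skipped computation. Refreshing a fraction $\rho$ of the entries per step leaves typical ages of at least about $1/\rho$, so even the one-step guarantee is only $\sqrt\tau/\rho$ per token. This raises a basic question: *if activations drift slowly, how many must be recomputed for the generated text to be statistically indistinguishable from that of the full model?*

We answer it for constant-depth Lipschitz models with a fixed decoding order and a known bound on hidden-state drift. Our unit of cost is a *refresh*, the recomputation of one position in one layer. Put
$$\rho^*=\sqrt\tau+(\tau/n)^{5/18}.$$
Our contributions are as follows.

- We give a decoder that refreshes a fraction $\tilde O(\rho^*)$ of the hidden states. Its entire output is within total variation distance $n^{-c}$ of the full model's, for any constant $c$ (Theorem 1).
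- For $n^{-2}\le\tau\le1$, we show that every black-box decoder with error at most $n^{-3}$ needs a fraction $\Omega(\rho^*/\log n)$, already at depth two (Theorem 2).
- At $\tau=n^{-2}$, we show that the cost rises polynomially if activations may only be copied (Proposition 1), or if the error must be exactly zero (Theorem 3).

The table shows the case $\tau=n^{-2}$, in which the drift of a hidden state adds up to $O(1)$ over a whole generation.

| Decoder | Total variation error | Worst-case refreshes |
|---|---|---|
| Full recomputation | $0$ | $\Theta(n^2)$ |
| Copying, with any refresh rule | $1/2$ | $\Omega(n^{3/2})$ |
| Any black-box decoder | $0$ | $\tilde\Omega(n^{5/4})$ |
| Best black-box decoder | $n^{-c}$, $c\ge3$ | $\tilde\Theta(n^{7/6})$ |

## 2 Related Work

**Reuse in dLLMs.** Fast-dLLM (Wu et al., 2025), dKV-Cache (Ma et al., 2025) and DARE substitute earlier activations for current ones. Polestar (Lee et al., 2026) bounds the effect of attention drift on attention outputs. LaCache (Chen et al., 2026) losslessly memoizes computations that do not change, such as parts of the first attention layer. The closest guarantee we know is that of Archer (He et al., 2026), which shows that a cached step agrees with the full model when the decision margin exceeds a bound on the logit error. We know of no earlier matching bounds on the number of refreshes in terms of drift.

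**Multilevel estimation.** Our cache builds on multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Syed and Wang (2023) showed that Lipschitz nested expectations of fixed depth can be estimated to accuracy $\epsilon$ at cost close to $\epsilon^{-2}$. Using a stale snapshot as a control variate is the idea behind SVRG (Johnson and Zhang, 2013). Geh et al. (2026), among others, estimate attention by importance sampling.

**Sampling from approximations.** Refining an estimate only until a random decision is settled is the principle of the series method (Devroye, 1986). Chen and Ghahramani (2016) combine adaptive subsampling with Gumbel-max sampling. Drafting and then verifying is familiar from speculative decoding (Leviathan et al., 2023).

**Our approach.** We apply these tools at two time scales, so that most drafts are accepted or rejected without evaluating the target model. The matching lower bound compares the first two moments of an oscillating statistic of the output. That statistic plays a role similar to a dual witness in the polynomial method.

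## 3 Multilevel Activation Reuse

### 3.1 Models, drift and cost

There are $n$ positions. At step $t=0,\dots,T-1$, where $T\le n$, a token $y_t$ is drawn for a position $i_t$ fixed in advance. A random order drawn in advance is covered by conditioning on it.

Let $x_i^0(t)$ be the input embeddings at step $t$. For $\ell=1,\dots,L$, omitting $t$, the Euclidean hidden states are
$$x_i^\ell=F_i^\ell\left(x_i^{\ell-1},\ \frac{\sum_j e^{s^\ell_{ij}(x_i^{\ell-1},\,x_j^{\ell-1})}\,v^\ell(x_j^{\ell-1})}{\sum_j e^{s^\ell_{ij}(x_i^{\ell-1},\,x_j^{\ell-1})}}\right).$$
The map $F_i^\ell$ contains the residual connection and the feed-forward block. Scores may depend on positions, and $s_{ij}^\ell\equiv-\infty$ masks a pair. No row is fully masked. The full model draws $y_t$ from $p_t=\mathrm{softmax}(\psi(x^L_{i_t}(t)))$. We write one head; a constant number of heads can be treated one at a time.

**Assumption 1 (regularity).** Fix $\Lambda\ge2$. For $\ell\ge2$, the maps $F_i^\ell$, $v^\ell$ and all unmasked $s^\ell_{ij}$ are $\Lambda$-Lipschitz in each argument, and $\|v^\ell\|\le\Lambda$. Each coordinate of $\psi$ is $\Lambda$-Lipschitz.

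The first layer needs no assumption, because its inputs are known exactly.

**Assumption 2 (slow drift).** Put $\delta=\sqrt\tau\in(0,1]$. For every text, step $t\ge1$ and layer $\ell\ge1$,
$$\|x_i^\ell(t)-x_i^\ell(t-1)\|\le\delta\qquad\text{for all } i\notin U_t.$$
The exempt set $U_t$ is a known function of $y_0,\dots,y_{t-1}$ and has size at most $b$, where $1\le b\le n$.

Typically $U_t$ holds the position just decoded and its neighbors. For unit vectors, cosine drift $\tau$ corresponds to distance $\sqrt{2\tau}$, so $\tau$ is on the scale of DARE's threshold. Our assumption is stronger than DARE's test, which examines only queries.

A **refresh** is one evaluation of some $F_i^\ell$. A **black-box decoder** knows $\tau$ and the rest of the model, and learns about the maps $F_i^\ell$ only through refreshes at arguments of its choice. Arithmetic is over the reals.

We treat $L$, $\Lambda$ and $c$ as constants and take $n$ large. The notation $\tilde O$ hides a factor $(\log n)^{O(L)}$. None of our refresh counts depends on the width or the vocabulary size.

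### 3.2 The multilevel cache

Put $A_\ell=(6\Lambda^3)^\ell$. Let $m\ge1$ be the largest power of two with
$$m^5\le\min\Big\{(n/\tau)^{5/18},\ \frac nb,\ \frac1{20\Lambda A_L\delta}\Big\}.\tag{1}$$
If there is none, then $\delta=\Omega(1)$ and we recompute everything. Otherwise set
$$h=m^5,\quad g=m^4,\quad \xi=(c+5)\ln n,\quad R=\lceil(c+3)\log_2n\rceil,\quad\lambda=\lceil(18\Lambda^2R)^2\xi\rceil.$$

The cache has levels $r=0,\dots,R$. Level $r$ has accuracy scale $\epsilon_r=2^{-r}h\delta$ and period $h_r=\max\{1,2^{-r}h\}$. Its entries are $z^\ell_{i,r}(t)$, with $z^0_{i,r}=x_i^0$.

For $\ell\ge1$, if $h_r\nmid t$ and $i\notin U_t$, the entry is reused: $z^\ell_{i,r}(t)=z^\ell_{i,r}(t-1)$. Otherwise it is refreshed. Write $z_{j,k}=z^{\ell-1}_{j,k}(t)$ and $q=z_{i,r}$. On the unmasked $j$, define a probability vector $a$ and functions $\phi_j$ by
$$a_j\propto e^{s^\ell_{ij}(q,z_{j,0})},\qquad\phi_j(z)=e^{s^\ell_{ij}(q,z)-s^\ell_{ij}(q,z_{j,0})}\,\big(v^\ell(z),1\big).$$
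Then compute
$$(\hat N,\hat D)=\sum_ja_j\phi_j(z_{j,0})+\sum_{k=1}^r\operatorname{Avg}_{J\sim a}\big[\phi_J(z_{J,k})-\phi_J(z_{J,k-1})\big],\tag{2}$$
$$z^\ell_{i,r}(t)=F_i^\ell\big(q,\ \hat N/\max\{\hat D,\tfrac12\}\big).$$
The $k$-th average uses $\lambda4^{r-k}$ independent samples, or the exact expectation if this number exceeds $n$. Each refresh therefore uses $\tilde O(n)$ score and value evaluations.

Every refresh has its own random seed. Level $0$ is an ordinary periodically refreshed cache and is always kept up to date. Higher levels are evaluated only on demand, and their results are stored. In the analysis, the seeds and the text define every entry, whether or not it is evaluated.

### 3.3 Drafting and verification

Define
$$p_{t,r}=\mathrm{softmax}\big(\psi(z^L_{i_t,r}(t))\big),\qquad\gamma_r=2\Lambda A_L\epsilon_r,\qquad\eta_r=5\gamma_r\sqrt{g\xi}.$$
By (1), $\gamma_0\le1/10$ and $\eta_R\le n^{-c-2}$. Let $u$ be the least level with $\eta_u\le1/m$. We decode in consecutive blocks of $g$ steps, the last of which may be shorter.

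> **Algorithm 1: one attempt at a block**
>
> 1. Draw new seeds for all refreshes at steps in the block.
> 2. **Draft.** At each step $t$, draw independent standard Gumbel variables $\Gamma_y$. For $r=0,1,\dots,u$, form the numbers $\log p_{t,r}(y)+\Gamma_y$. Stop when the two largest differ by more than $4\gamma_r$, or when $r=u$. Let $y_t$ be the maximizer.
> 3. **Verify.** Draw $\zeta\sim\mathrm{Exp}(1)$. For $r=u,\dots,R$, form
> $$W_r=\sum_{t\text{ in the block}}\log\frac{p_{t,r}(y_t)}{p_{t,u}(y_t)}.$$
> Stop when $|\zeta-1+W_r|>\eta_r$, or when $r=R$. Accept if and only if $\zeta\ge1-W_r$.

After a rejection, we discard the draft and all entries at steps in the block, and try again. After $\lceil3\xi\rceil$ attempts we keep the last draft. Since $W_u=0$, the first verification test costs nothing.

## 4 Error and Cost Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for every constant $c>0$, the text produced by the decoder of Section 3 is within total variation distance $n^{-c}$ of the full model's. The expected number of refreshes is $\tilde O(n^2\rho^*+nb)$.*

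The proof is in Appendix A. For $\tau\ge n^{-5/4}$ and constant $b$, the refresh fraction is $\tilde O(\sqrt\tau)$. At this rate, a bound of the form $\sqrt\tau\times\text{age}$ gives only inverse-polylogarithmic error for a single token.

Informally, the exponent $5/18$ comes from balancing three costs per step.

- Refreshing everything every $h$ steps costs $n/h$.
- Accuracy $\kappa$ takes $(h\delta/\kappa)^2$ samples and is needed with probability $\kappa$. Drafting to that accuracy thus costs $h^2\tau/\kappa$.
- A block needs checking with probability $\kappa\sqrt g$. A check costs about $n$ refreshes when $g(g\delta/\kappa)^2=n$. Verification thus costs $\kappa n/\sqrt g$.

These costs agree when $h=m^5$, $g=m^4$, $\kappa=m^{-3}$ and $m^{18}=n/\tau$.

## 5 A Matching Lower Bound

**Theorem 2.** *Let $L\ge2$ and $n^{-2}\le\tau\le1$. Suppose a black-box decoder has total variation error at most $n^{-3}$ on every depth-$L$ model satisfying Assumptions 1 and 2. Then on some such model it makes $\Omega(n^2\rho^*/\log n)$ refreshes in expectation.*

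The decoder may use unlimited memory and computation, extrapolate activations, and evaluate hypothetical future texts. The hard models have scalar hidden states, two output tokens and no exempt positions. At $\tau=n^{-2}$, their first layer is also $1$-Lipschitz.

In the main construction, each token depends on a large set of slowly changing signs, shared with other steps, and on a small private set of quickly changing signs. A decoder could try to reproduce the mean of the output by reading the shared signs rarely and making a large correction when it does. Such corrections inflate the variance, and restoring the variance requires reading many private sets. Appendix B gives the proof.

## 6 Analysis of Two Restrictions

**Copying only.** A *copying decoder* for a two-layer model draws $y_t$, with fresh randomness, from the distribution obtained by applying the second layer to states $x_j^1(t_j)$. Here $t_j\le t$ is a step at which it refreshed position $j$. Its refresh rule is arbitrary.

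**Proposition 1.** *For $\tau=n^{-2}$, there is a two-layer model satisfying Assumptions 1 and 2 on which every copying decoder with total variation error at most $1/2$ makes $\Omega(n^{3/2})$ expected refreshes.*

**Zero error.** The small error in Theorem 1 cannot be removed at the same cost.

**Theorem 3.** *In the setting of Theorem 2, a decoder with error exactly zero makes $\Omega\big(n^2(\tau/n)^{1/4}/\log n\big)$ expected refreshes on some model.*

Both results are proved in Appendix C. We do not prove matching upper bounds for these two restrictions.

## 7 Conclusion

For constant-depth Lipschitz models with a fixed decoding order, $O(1)$ exempt positions per step and $n^{-2}\le\tau\le1$, the optimal black-box refresh fraction at error $n^{-c}$, $c\ge3$, is $\tilde\Theta(\sqrt\tau+(\tau/n)^{5/18})$.

The result is asymptotic. Its constants grow exponentially with depth, and we claim no wall-clock speedup. The lower bound uses attention masks, position-dependent maps and an oscillating Lipschitz readout, so smoother or more structured models may admit cheaper decoders. Confidence-based decoding orders are not covered.

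## Appendix A: Proof of Theorem 1

Put $\beta=n^{-c-2}$.

### A.1 Accuracy of the cache

Call a refresh in layer $\ell$ and level $r$ *good* if its result is within $(A_\ell-1)\epsilon_r$ of the true hidden state. A reused entry is less than $h_r$ steps old, and its position has not been exempt since its refresh. Reuse therefore adds error at most $(h_r-1)\delta\le\epsilon_r$. So if all refreshes up to step $t$ are good,
$$\|z^\ell_{i,r}(t)-x_i^\ell(t)\|\le A_\ell\epsilon_r,\qquad|\log p_{t,r}(y)-\log p_t(y)|\le\gamma_r.\tag{3}$$

**Lemma 1.** *Fix the text before step $t$, the seeds of earlier steps, and the seeds of layers below $\ell$ at step $t$. If all those refreshes are good, then each refresh in layer $\ell$ at step $t$ is good with probability at least $1-Re^{-\xi}$.*

*Proof.* In layer 1 the corrections in (2) vanish, and the refresh is exact. Let $\ell\ge2$ and $A=A_{\ell-1}$.

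Every $z_{j,k}$ lies in the ball of radius $2A\epsilon_0$ around $z_{j,0}$. On this ball, the exponent in $\phi_j$ has absolute value at most $2\Lambda A\epsilon_0\le1/10$. The Lipschitz constant of $\phi_j$ there is thus at most
$$e^{0.1}\big(\Lambda\sqrt{\Lambda^2+1}+\Lambda\big)\le2\Lambda^2.$$
Since $\|z_{j,k}-z_{j,k-1}\|\le3A\epsilon_k$, each term of the $k$-th average has norm at most $B=6\Lambda^2A\epsilon_k$.

An average of $M$ such independent terms has expected distance at most $B/\sqrt M$ from its mean. By McDiarmid's inequality, the distance exceeds $3B\sqrt{\xi/M}$ with probability at most $e^{-\xi}$. For $M=\lambda4^{r-k}$, this threshold is at most $A\epsilon_r/R$.

The means telescope. Hence, with probability at least $1-Re^{-\xi}$, the pair $(\hat N,\hat D)$ is within $A\epsilon_r\le1/40$ of
$$(N,D)=\sum_ja_j\phi_j(z_{j,r}).$$
We have $D\ge0.9$ and $\|N/D\|\le\Lambda$. It follows that $\hat D\ge1/2$ and
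$$\|\hat N/\hat D-N/D\|\le2(1+\Lambda)A\epsilon_r\le3\Lambda A\epsilon_r.$$

The ratio $N/D$ is exact attention applied to the level-$r$ states. Its scores are within $2\Lambda A\epsilon_r$ of the true scores, and its values are within $\Lambda A\epsilon_r$ of the true values. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $N/D$ is within $3\Lambda^2A\epsilon_r$ of the true attention output. After applying $F_i^\ell$, the error is at most
$$\Lambda(1+3\Lambda+3\Lambda^2)A\epsilon_r\le5\Lambda^3A\epsilon_r\le(A_\ell-1)\epsilon_r.\qquad\square$$

### A.2 The law of an accepted block

Fix the text and all seeds before a block, and suppose all earlier refreshes are good. Consider two joint laws for the block's seeds and tokens. In both, the seeds are drawn afresh. Under $\mathbb P$ each $y_t$ is drawn from $p_t$, and under $\mathbb Q$ it is drawn from $p_{t,u}$. Then
$$\frac{d\mathbb P}{d\mathbb Q}=e^W,\qquad W=\sum_t\log\frac{p_t(y_t)}{p_{t,u}(y_t)}.$$
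Let $\mathcal G$ be the event that all refreshes in the block are good and that $|W-W_r|\le\eta_r$ for all $u\le r\le R$.

**Lemma 2.** *The event $\mathcal G$ has probability at least $1-\beta$ under both $\mathbb P$ and $\mathbb Q$.*

*Proof.* Under either law, the seeds of a step are independent of the earlier tokens and seeds. By Lemma 1, some refresh fails to be good with probability at most $gnL(R+1)Re^{-\xi}$.

Fix $r\ge u$ and let $X_t=\log(p_t(y_t)/p_{t,r}(y_t))$, so that $W-W_r=\sum_tX_t$. Replace $X_t$ by zero from the first step that contains a refresh that is not good. This replacement is determined before $y_t$ is drawn. By (3), $|X_t|\le\gamma_r$.

Under $p_t$ we have $\mathbb Ee^{-X_t}=1$. The inequalities $1-x\le e^{-x}\le1-x+x^2$, valid for $|x|\le1$, then give $0\le\mathbb EX_t\le\gamma_r^2$. Also $\|p_{t,u}-p_t\|_1\le2\gamma_u$ whenever $X_t$ has not been replaced. So under either law, the conditional mean of $X_t$ has absolute value at most $3\gamma_u\gamma_r$.

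We have $\gamma_u\sqrt g\le\eta_u\le1$. Azuma's inequality therefore gives
$$\Big|\sum_tX_t\Big|\le3\gamma_r\sqrt g+\gamma_r\sqrt{2g\xi}\le\eta_r$$
except with probability $2e^{-\xi}$. A union bound over $r$ completes the proof. $\square$

Couple an attempt with an ideal attempt that uses the same seeds, Gumbel variables and $\zeta$. The ideal attempt always drafts at level $u$, so its seeds and tokens have law $\mathbb Q$. It accepts if and only if $\zeta\ge1-W$.

Suppose the ideal attempt lies in $\mathcal G$. For $r\le u$, (3) gives $|\log p_{t,r}-\log p_{t,u}|\le2\gamma_r$. A gap above $4\gamma_r$ therefore identifies the level-$u$ maximizer, and by induction on $t$ the two drafts agree. The two acceptance decisions also agree unless $|\zeta-1+W_R|\le\eta_R$, which has probability at most $2\beta$.

On $\mathcal G$ we have $W\le\eta_u\le1$, so the ideal acceptance probability is $e^{W-1}$. Write $y$ for the block's tokens. For every set $E$ of blocks,
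$$\Pr[\mathcal G,\ \text{accept},\ y\in E]=\mathbb E_{\mathbb Q}\big[e^{W-1};\ \mathcal G,\ y\in E\big]+O(\beta)=e^{-1}\,\mathbb P(y\in E)+O(\beta).$$

Given the past, the attempts are independent and each is accepted with probability at least $1/3$. All of them fail with probability at most $e^{-\xi}$. Thus the retained block is within $O(\beta)$ of the full model's conditional law, and its refreshes are all good except with probability $O(\beta)$. Summing over at most $n$ blocks gives total variation error $O(n\beta)\le n^{-c}$.

### A.3 Counting refreshes

**Lemma 3.** *For any text and seeds, with level $0$ available:*

*(a) evaluating one level-$r$ entry takes $\tilde O(4^r)$ refreshes;*

*(b) evaluating $p_{t,r}$ at all steps of a block takes $\tilde O\big(n+g(2^rn/h)^{2/3}\big)$ refreshes.*

*Proof.* Give each entry of level $k\ge1$ weight $4^k$. By (2), a level-$r$ refresh requests entries of total weight at most $4^r+2\lambda R4^r\le3\lambda R4^r$ from the layer below. The whole recursion has weight at most $L(3\lambda R)^L4^r$. It therefore contains $\tilde O(4^{r-k})$ refreshes of level $k$, which proves (a).

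For (b), we bound the number of level-$k$ refreshes in a second way. Levels never increase along a chain of requests, and $h_{k'}$ divides $h_k$ when $k'\ge k$. A chain that ends at level $k$ therefore never moves back in time past a multiple of $h_k$.

All requested level-$k$ entries thus lie in an interval of at most $g+h_k\le2h$ steps. This interval contains at most $2+g/h_k$ multiples of $h_k$, and at most $2hb\le2n$ exempt pairs $(i,t)$. Since results are stored, there are at most $Ln(4+2^kg/h)$ level-$k$ refreshes.

Finally,
$$\min\{g4^{r-k},\ 2^kgn/h\}\le(g4^{r-k})^{1/3}(2^kgn/h)^{2/3}=g(2^rn/h)^{2/3}.$$
Summing over $k$ proves (b). $\square$

By (1), $\delta\le\sqrt n/m^9$, so $\gamma_0=O(\sqrt n/m^4)$. If $u>0$, then $\eta_{u-1}>1/m$, which gives $2^u<10\gamma_0m^3\sqrt\xi$. If $u=0$, then $2^u\le\sqrt n/m$ because $m^5\le n$. In both cases,
$$2^u=\tilde O(\sqrt n/m).$$

*Drafting.* For any probability vector $p$, the two largest values of $\log p(y)+\Gamma_y$ differ by more than $x$ with probability
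$$\sum_y\frac{p(y)}{p(y)+e^x(1-p(y))}\ge e^{-x}.$$
The Gumbel variables of step $t$ are independent of $p_{t,r}$. Level $r+1$ is therefore requested with probability at most $4\gamma_r$. By Lemma 3(a), the expected cost of one draft is
$$\tilde O\Big(g\sum_{r<u}\gamma_r4^r\Big)=\tilde O(g\gamma_02^u)=\tilde O(n/m).$$

*Verification.* The variable $\zeta$ is independent of $W_r$ and has density at most $1$. Level $r+1$ is therefore requested with probability at most $2\eta_r\le2^{u-r+1}/m$. Lemma 3(b) covers the evaluations at both levels $r+1$ and $u$. The expected cost is
$$\sum_{r=u}^{R-1}\frac{2^{u-r+1}}m\,\tilde O\big(n+g(2^rn/h)^{2/3}\big)=\tilde O\Big(\frac nm+m^3\Big(\frac{n^{3/2}}{m^6}\Big)^{2/3}\Big)=\tilde O(n/m).$$

*Level $0$.* An attempt uses at most $Lbg\le Ln/m$ refreshes for exempt positions. In one block out of every $m$, it uses $Ln$ more.

None of these bounds requires the refreshes to be good. There are $O(n/g)$ blocks and $O(\log n)$ attempts per block, so the total is $\tilde O(n^2/h)$. The maximality of $m$ in (1) gives $1/h=O(\rho^*+b/n)$. This proves Theorem 1. $\square$

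## Appendix B: Proof of Theorem 2

### B.1 The hard models

It suffices to take $L=2$, since further layers can be identities. Let $K$ be a power of two in $(n/6,n/3]$. We use $K$ response positions, decoded from left to right with tokens $\pm1$, and two disjoint pools $\mathcal A,\mathcal A'$ of $K$ prompt positions each.

All states are scalars, and both value maps clip to $[-1,1]$. A decoded position has embedding $1$, and every other position has embedding $0$.

In layer 1, every position attends uniformly to the response positions and obtains $t/K$. We set $F_j^1(x,o)=f_j(Ko)$, so that $x_j^1(t)=f_j(t)$. Each $f_j$ will be $\delta$-Lipschitz, and $f_j=0$ unless stated otherwise. In layer 2, prompt positions attend to themselves, and $F_j^2(x,o)=o$ unless stated otherwise.

For a power of two $d\le K$, a *$d$-epoch* is an interval $[ed,(e+1)d)\subseteq[0,K)$ with integer $e$. Define
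$$w_d(t)=\delta\min\{\mathrm{dist}(t,d\mathbb Z),\ d/4\}$$
on $[0,K]$, and $w_d=0$ elsewhere. This function vanishes at the epoch boundaries and equals $d\delta/4$ on the middle half of each epoch.

On each epoch, a pool function $f_j$ will equal $w_d$ times a hidden coefficient in $\{0,\pm1\}$. A refresh at any argument depends on at most one hidden coefficient. We give that coefficient to the decoder and say that it has been *read*.

### B.2 The $\sqrt\tau$ term

**Lemma 4.** *If $\delta\ge n^{-0.9}$, the decoder makes $\Omega(n^2\delta/\log n)$ expected refreshes on some model.*

*Proof.* Let $d$ be the least power of two with $d\delta\ge4\ln K$. Then $d\le K$. In layer 2, let the response positions attend to $\mathcal A$ with score $s(x,x')=x'$. Take $F^2(x,o)=o/2$ and $\psi(x)=(x,-x)$.

In the null model all coefficients are zero, and the tokens are fair coins. For each $j\in\mathcal A$ and each $d$-epoch, form an alternative model by setting that one coefficient to $1$. When $f_j(t)=w$, the attention output is
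$$\min\{w,1\}\,\frac{e^w}{K-1+e^w}.$$
This is $2$-Lipschitz in $w$, so both assumptions hold. In the middle of the epoch it is at least $1/2$, and the token equals $+1$ with probability above $0.62$.

The decoder behaves identically on the two models until it reads the changed coefficient. On the null model, it must therefore read each of the $K^2/d$ coefficients with probability at least $0.12-2n^{-3}$. $\square$

### B.3 Two time scales

We now choose new parameters. Put $\omega^2=24\ln n$, and let $m$ be the least power of two with $m^{18}\ge64\omega^2K/\tau$. Set
$$h=m^5,\quad g=m^4,\quad\kappa=m^{-3},\quad k=K/m^2,\quad k'=K/m^4,\quad\nu=\frac{8\omega\sqrt K}{\delta m^6}.$$
For large $n$ we have $m\ge4$, $h\le n^{5/6+o(1)}$, $k'\ge K^{1/5}$ and $\kappa\nu\le1$.

If $h\delta>4$, then $\delta\ge n^{-0.9}$ and $\rho^*=O(\delta\log^{5/18}n)$. We return to this case at the end of B.4. Until then, assume $h\delta\le4$.

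Positions in $\mathcal A$ use $h$-epochs, and positions in $\mathcal A'$ use $g$-epochs. All coefficients are independent uniform signs. We call those in $\mathcal A$ *slow* and those in $\mathcal A'$ *fast*.

For each step $t$, choose sets $S_t\subseteq\mathcal A$ of size $k$ and $S'_t\subseteq\mathcal A'$ of size $k'$ with two properties:

- the sets $S'_t$ within each $g$-epoch partition $\mathcal A'$;
- $|S_t\cap S_{t'}|\le2k^2/K\le k/8$ whenever $t\ne t'$.

Uniformly random sets $S_t$ have the second property with high probability. Indeed, the Chernoff bound for the hypergeometric distribution gives failure probability at most $e^{-k'/3}$ for each pair.

Using scores that depend only on positions, let $i_t$ spread half of its layer-2 attention uniformly over $S_t$ and half uniformly over $S'_t$. Take
$$\psi_y(x)=\log(1+y\kappa\cos\nu x),\qquad y=\pm1.\tag{4}$$
This map is $2$-Lipschitz, since $\kappa\nu\le1$ and $\kappa\le1/2$. The second-layer states are fixed averages of $\delta$-Lipschitz functions of $t$. Both assumptions therefore hold.

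Fix an $h$-epoch. Call a step in it *active* if $t\bmod h\in[h/4,3h/4)$ and $t\bmod g\in[g/4,3g/4)$. There are $h/4$ active steps. No value is clipped, and $h/\sqrt k=g/\sqrt{k'}=m^6/\sqrt K$. So at an active step,
$$\theta_t:=\nu\,x^2_{i_t}(t)=\frac\omega{\sqrt k}\sum_{j\in S_t}\sigma_j+\frac\omega{\sqrt{k'}}\sum_{j\in S'_t}\sigma'_{j,t},$$
where $\sigma_j$ and $\sigma'_{j,t}$ are the signs in force at step $t$. No fast sign occurs in two different $\theta_t$. Given the signs, the full model's tokens are independent, with $\mathbb Ey_t=\kappa\cos\theta_t$.

### B.4 The moment argument

Let $X$ be the number of slow and fast signs of this $h$-epoch that the decoder reads during its whole run. Put $\chi=\mathbb EX/K$. We show that $\chi\ge1/2000$, and may assume $\chi\le1/4$.

Call an active step *solved* if more than half of its slow signs and more than half of its fast signs are read. Let $s$ be the number of solved steps.

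**Lemma 5.** *Always $s\le2m^4X/K$. If $X\le K/16$, then also $s\le8m^2X/K$.*

*Proof.* Different steps have disjoint sets of fast signs, so $sk'/2\le X$. This is the first bound.

For each slow sign $j$ that is read, let $d_j$ count the solved steps $t$ with $j\in S_t$. If $X\le K/16$, then Cauchy–Schwarz gives
$$(sk/2)^2\le X\sum_jd_j^2\le X\big(sk+2s^2k^2/K\big)\le Xsk+s^2k^2/8.$$
Hence $s\le8X/k$. $\square$

Let $\mathcal T$ be the decoder's transcript, consisting of its random choices and all the signs it reads. The output and the set of solved steps are functions of $\mathcal T$. Given $\mathcal T$, the unread signs are independent and uniform.

**Lemma 6.** *If $t$ is an unsolved active step and $t'\ne t$ is active, then*
$$\big|\mathbb E[e^{\mathrm i\theta_t}\mid\mathcal T]\big|\le n^{-3},\qquad\big|\mathbb E[e^{\mathrm i(\theta_t-\theta_{t'})}\mid\mathcal T]\big|\le n^{-3}.$$

*Proof.* Both expectations factor over the unread signs, and every factor has modulus at most $1$. Suppose at least $k/2$ slow signs of $t$ are unread. At least $k/4$ of them do not occur in $\theta_{t'}$. Each of these contributes the factor $\cos(\omega/\sqrt k)\in[0,e^{-\omega^2/(2k)}]$, and their product is at most $e^{-\omega^2/8}=n^{-3}$. Otherwise at least $k'/2$ fast signs of $t$ are unread, and the same argument applies with $k'$ in place of $k$. $\square$

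Consider the statistic
$$Z=\sum_{t\text{ active}}y_te^{\mathrm i\theta_t}.$$
The mean $\mathbb E\cos2\theta_t$ is a product of nonnegative cosines, so $\mathbb E\cos^2\theta_t\ge1/2$. Since $\kappa h/4=m^2/4$, the full model satisfies
$$\mathbb E\operatorname{Re}Z\ge m^2/8,\qquad\mathbb E|Z|^2\le h/4+m^4/16.\tag{5}$$
For every choice of signs, the decoder has error at most $n^{-3}$, and $|Z|\le n$. So (5) also holds for the decoder, up to additive terms $o(1)$.

Let $Z_1$ be the part of $Z$ contributed by solved steps. By Lemma 6, the unsolved steps contribute $o(1)$ to $\mathbb EZ$. Likewise, the off-diagonal terms of $|Z|^2$ that involve an unsolved step contribute $o(1)$ in total. Each diagonal term equals $1$. Therefore
$$\mathbb EZ=\mathbb EZ_1+o(1),\qquad\mathbb E|Z|^2=\mathbb E|Z_1|^2+h/4-\mathbb Es+o(1).$$
Combining these identities with (5) and Lemma 5 gives
$$\mathbb E\operatorname{Re}Z_1\ge m^2/8-o(1),\qquad\mathbb E|Z_1|^2\le(2\chi+1/16)m^4+o(1)\le m^4.$$

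Split $\mathbb E\operatorname{Re}Z_1$ according to whether $X\le K/16$. On that event, $|Z_1|\le s\le8m^2X/K$. Its complement has probability at most $16\chi$ by Markov's inequality. Cauchy–Schwarz now yields
$$m^2/8-o(1)\le8m^2\chi+4m^2\sqrt\chi,$$
which forces $\chi\ge1/2000$.

Different $h$-epochs have disjoint sets of signs. Summing over the $K/h$ epochs, some choice of signs forces an expected number of refreshes at least
$$\frac{K^2}{2000h}=\Omega\Big(n^2\Big(\frac{\tau}{n\log n}\Big)^{5/18}\Big).\tag{6}$$

It remains to combine the bounds. Since $h\delta=\Theta((n\log n)^{5/18}\delta^{4/9})$, the condition $h\delta\le4$ holds for all $\delta\le\delta_0:=c_0(n\log n)^{-5/8}$, where $c_0>0$ is a small constant.

- If $\delta\le\delta_0$, then $\rho^*\le2(\tau/n)^{5/18}$, and (6) proves the theorem.
- If $\delta\ge n^{-5/8}$, then $\rho^*\le2\delta$, and Lemma 4 proves the theorem.
- If $\delta_0<\delta<n^{-5/8}$, then $\rho^*\le2n^{-5/8}$. Models with drift at most $\delta_0$ also satisfy Assumption 2 for $\delta$. Applying (6) with $\delta_0$ gives $\Omega(n^2(n\log n)^{-5/8})$, which suffices.

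These cases include every $\delta$ with $h\delta>4$. This proves Theorem 2. $\square$

## Appendix C: Proofs for Section 6

Both proofs use the layout of Appendix B.1.

### C.1 Proof of Proposition 1

Take $f_j(t)=t/n$ for $j\in\mathcal A$. In layer 2, let $i_t$ attend uniformly to $\mathcal A$, with $F^2_{i_t}(x,o)=t/n-o$ and $\psi(x)=(x,-x)$. Both assumptions hold with $\delta=1/n$. The full model outputs fair coins, so by Chebyshev's inequality $\sum_ty_t>4\sqrt K$ has probability at most $1/16$.

Let $\bar\Delta_t$ be the mean age of the copies of $\mathcal A$ used at step $t$. The conditional mean of the decoder's token is $\tanh(\bar\Delta_t/n)\ge\bar\Delta_t/(2n)$.

A run with at most $B$ refreshes divides the $K^2$ pairs $(j,t)$ into at most $B$ intervals between refreshes. An interval of length $d$ contributes total age at least $d(d-1)/2$. By convexity,
$$\sum_t\bar\Delta_t\ge\frac{K^3}{2B}-\frac K2.$$
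Take $B=\varepsilon n^{3/2}$ for a small enough constant $\varepsilon>0$. On such a run, the conditional means sum to more than $8\sqrt K$.

If the expected cost is at most $B/10$, such a run occurs with probability at least $0.9$. By Chebyshev's inequality, the martingale part of $\sum_ty_t$ is at least $-4\sqrt K$ with probability at least $15/16$. Thus $\sum_ty_t>4\sqrt K$ with probability above $0.8$, and the total variation error exceeds $1/2$. $\square$

### C.2 Proof of Theorem 3

If $\delta\ge n^{-1/2}$, then $(\tau/n)^{1/4}\le\delta$, and Lemma 4 suffices. So assume $\delta<n^{-1/2}$.

Put $\omega=16\sqrt{\ln n}$, and let $h$ be the least power of two with $h^2\ge32\omega\sqrt K/\delta$. We have $h\delta\le4$ whenever $\delta\le c_1(n\log n)^{-1/2}$, for a small constant $c_1>0$. If $\delta$ exceeds this value, we lower it to this value, which changes $h$ by a factor $O(\log^{1/4}n)$. It is therefore enough to prove the bound $\Omega(n^2/h)$ when $h\delta\le4$. Note that $h\le n^{3/4+o(1)}$.

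Use the readout (4) with $\kappa=8/h$ and $\nu=4\omega\sqrt K/(h\delta)$, so that $\kappa\nu\le1$. Pair the positions of $\mathcal A$ with those of $\mathcal A'$. In each $h$-epoch, give pair $j$ the coefficients $\sigma_j$ and $-\sigma_j$, where all the signs are independent and uniform.

Position $i_t$ attends uniformly to one member of each pair, selected by a fixed sign $\alpha_{tj}$. Both assumptions hold as in B.3. At the $h/2$ steps in the middle half of an epoch,
$$\theta_t=\nu\,x^2_{i_t}(t)=\frac\omega{\sqrt K}\sum_j\alpha_{tj}\sigma_j.$$

We choose $\alpha$, the same in every epoch, with the following property. For every $e\in\{0,\pm1\}^{h/2}$ with $d\ge1$ nonzero entries, at least $K/8$ indices $j$ satisfy
$$\sqrt d/2\le\Big|\sum_te_t\alpha_{tj}\Big|\le6\sqrt d.$$
For random $\alpha$, the Paley–Zygmund and Chebyshev inequalities show that each $j$ qualifies with probability at least $3/16-1/36>0.15$. These events are independent over $j$. Hoeffding's inequality and a union bound over $3^{h/2}=e^{o(K)}$ vectors show that a suitable $\alpha$ exists.

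Fix an epoch, and call a transcript *cheap* if it reads at most $K/16$ of that epoch's signs. For each $e$, a cheap transcript leaves at least $K/16$ qualifying signs unread. Since $6\omega\sqrt{h/K}\le1$, the argument of Lemma 6 gives
$$\Big|\mathbb E\Big[\exp\Big(\mathrm i\sum_te_t\theta_t\Big)\ \Big|\ \mathcal T\Big]\Big|\le\exp(-\omega^2d/128)=n^{-2d}.$$

Let $\Phi=\prod_t(1-y_t\cos\theta_t)\ge0$, where the product is over the middle steps. Expanding the cosines into exponentials shows that, on a cheap transcript,
$$\mathbb E[\Phi\mid\mathcal T]\ge2-(1+n^{-2})^{h/2}=1-o(1).$$

Let $V\in[0,1]$ be the average of $\cos^2\theta_t$ over the middle steps. As before, $\mathbb EV\ge1/2$. Because the decoder is exact for every choice of signs,
$$\mathbb E\Phi=\mathbb E\prod_t(1-\kappa\cos^2\theta_t)\le\mathbb E\exp(-4V)\le\frac{1+\exp(-4)}2<0.51,$$
where the second inequality uses convexity.

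A transcript is therefore cheap with probability at most $0.52$, and each epoch costs at least $K/40$ expected reads. Summing over the $K/h$ epochs gives $\Omega(n^2/h)$ for some choice of signs. Since $h=O((n\log n/\tau)^{1/4})$, the theorem follows. $\square$
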